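\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\setlist{noitemsep, topsep=0cm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1, #2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal Dictionary for $\ell_1$ Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

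\begin{document}

\begin{abstract}
Sheriff and Chatterjee found the dictionaries that represent a random vector with the least mean square coefficients. We consider the same design problem for the $\ell_1$-norm, the cost used in sparse coding. Let the number $K$ of dictionary vectors be superlinear and subexponential in the dimension $n$. For every stationary source with finite variance we show that the optimal cost per sample is $(s+o(1))/\sqrt{2\log(K/n)}$, where $s$ is the largest correlation per sample between the source and a subgaussian vector. The constant $s$ is positive exactly when the source has positive entropy. One random dictionary, drawn in polynomial time without any knowledge of the source, attains this value for all sources at once, and is also asymptotically optimal for the penalized objective of dictionary learning. For a single log-concave vector with arbitrary covariance we determine the optimal cost up to absolute constants, and for Gaussian vectors we find its leading term.
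\end{abstract}

\maketitle

\section{Introduction}

A \emph{dictionary} is a list of $K$ unit vectors in $\R^n$, called atoms, from which signals are built by linear combination. The more atoms there are, the smaller the coefficients can be. In this article we ask how small the expected $\ell_1$-norm of the coefficients of a random signal can be made by choosing the atoms well, and which atoms should be chosen.

A small example shows that the answer is not obvious. Let $V\in\R^n$ have independent coordinates, each equal to $0$ with probability $1-\beta$ and to $1$ or $-1$ with probability $\beta/2$ each. Suppose that the redundancy $L=K/n$ is large. If $\beta=1$, it is natural to cut the coordinates into blocks of length $b$ and to use all normalized sign patterns on each block as atoms. The cost is $n/\sqrt b$, or about $0.83\,n/\sqrt{\log L}$. However, $K$ random directions, which ignore the structure of $V$, cost only about $0.71\,n/\sqrt{\log L}$. If $\beta$ is small, the comparison is reversed. Random directions cost about $\sqrt{\beta/2}\;n/\sqrt{\log L}$, while a list of the likely patterns on each block costs about $\beta\sqrt{\log(1/\beta)}\;n/\sqrt{\log L}$. Neither recipe is best for all $\beta$.

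The question underlies dictionary learning, where one minimizes over all dictionaries the average $\ell_1$-norm of the coefficients, usually together with a quadratic penalty on the error \cite{OF97,MBPS09}. This problem is non-convex. Much of its theory assumes that the data are sparse combinations of the atoms of a hidden dictionary, and asks whether that dictionary is a minimizer; see, e.g., \cite{GS10}. Sheriff and Chatterjee \cite{SC16} start instead from an arbitrary distribution and ask for the global optimum. They find it for the squared $\ell_2$-norm: if $\Sigma=\EE[VV^\top]$, the optimal cost is $(\tr\Sigma^{1/2})^2/K$, and the optimal atoms form a rank-$1$ decomposition of a multiple of $\Sigma^{1/2}$. We call this the \emph{square-root law}. It is extended to atoms of unequal lengths in \cite{SC17}.

For sparsity-promoting costs, the bounds over all dictionaries that we know of concern white Gaussian or worst-case signals. The volume estimates of \cite{BF88,CP88,Glu89} give the order $n/\sqrt{\log L}$ of the $\ell_1$-cost of white noise. The number of nonzero coefficients needed for a given error is studied in \cite{FRGR06,AT08,JK09,MM18}. The closest result for general signal sets is Talagrand's theorem \cite{Tal87}, which covers any set, optimally up to a constant factor, by the convex hull of a sequence of vectors of lengths $O(1/\sqrt{\log j})$. It does not restrict the number of vectors.

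Here we carry out the program of \cite{SC16} for the $\ell_1$-cost at high redundancy.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item We find the optimal cost, with its exact leading constant, for \emph{every} stationary source of finite variance. No sparsity, mixing or ergodicity is assumed. The constant is given by convex problems in which dictionaries do not appear.
\item We give a \emph{universal} dictionary, in the sense of universal source coding \cite{Ziv72}, that is asymptotically optimal for all these sources. There is no such dictionary for the $\ell_2$-cost.
\item For a single vector with arbitrary covariance we obtain a non-asymptotic $\ell_1$ version of the square-root law. It is an upper bound for all distributions and is of the right order for all log-concave ones.
\end{itemize}

Section \ref{s:problem} states the problem and the results. Section \ref{s:tools} contains the geometric facts on which they rest, and Section \ref{s:proofs} contains the proofs. Section \ref{s:conclusion} lists what remains open.

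\subsection*{Notations}
The Euclidean norm is $\norm{\cdot}$, logarithms are natural, and $H$ and $h$ denote Shannon and differential entropy. A dictionary $D=(d_i)_{i=1}^K$ is identified with the matrix whose columns are its atoms; repetitions are allowed. Its \emph{polar} is $D^\circ\Let\{y: |\ip{d_i}{y}|\le1\text{ for all }i\}$. Throughout,
\[
L\Let K/n,\qquad t\Let\sqrt{2\log L}.
\]
A random vector $Y$ is \emph{subgaussian} if $\EE e^{\ip{\lambda}{Y}}\le e^{\norm{\lambda}^2/2}$ for all $\lambda$, with exactly this constant. Such a vector satisfies $\EE Y=0$ and $\EE[YY^\top]\preceq I$, and $\PP(\ip{\theta}{Y}>u)\le e^{-u^2/2}$ for all unit vectors $\theta$ and $u\ge0$.

\section{The $\ell_1$-optimal dictionary problem and its solution}\label{s:problem}

The cost of representing $v\in\R^n$ exactly in a dictionary $D$ is
\[
\norm{v}_D\Let\inf\{\norm{\alpha}_1: D\alpha=v\}\in[0,\infty].
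\]
For a random vector $V$ with finite second moment, the \emph{$\ell_1$-optimal dictionary problem} is to find
\[
J(V,K)\Let\inf_D\EE\norm{V}_D,
\]
where $D$ ranges over all dictionaries with $K$ atoms.

To include inexact representations, we set, for $\gamma>0$,
\begin{equation}\label{e:primal}
c_{D,\gamma}(v)\Let\min_{\alpha\in\R^K}\Bigl\{t\norm{\alpha}_1+\frac1{2\gamma}\norm{v-D\alpha}^2\Bigr\},
\qquad c_{D,0}(v)\Let t\norm{v}_D .
\end{equation}
This is the usual objective of dictionary learning, scaled so that its two terms are comparable. By convex duality, for every $\gamma\ge0$,
\begin{equation}\label{e:dual}
c_{D,\gamma}(v)=\sup_{y\in tD^\circ}\Bigl\{\ip{v}{y}-\frac\gamma2\norm{y}^2\Bigr\}.
\end{equation}

We proceed in two steps:
\begin{enumerate}[label=(Step \Roman*), leftmargin=*, align=left, widest=II]
\item The signal consists of many samples of a stationary source.
\item The signal is a single vector with a given second moment.
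\end{enumerate}

\subsection{Step I: stationary sources}

For a random vector $V$ with finite second moment, define
\begin{equation}\label{e:S}
S_\gamma(V)\Let\sup\Bigl\{\EE\Bigl[\ip{V}{Y}-\frac\gamma2\norm{Y}^2\Bigr]: Y\text{ is subgaussian}\Bigr\}.
\end{equation}
The supremum is over all joint distributions with the given law of $V$. Replacing $Y$ by $\EE[Y\mid V]$, we may take $Y$ to be a function of $V$. Thus \eqref{e:S} is the maximization of a concave functional over a convex set of functions.

A \emph{source} is a stationary sequence $\mathbf V=(V_j)_{j\ge1}$ of $\R^p$-valued random vectors with $\EE\norm{V_1}^2<\infty$. The signal to be represented is $V^N\Let(V_1,\ldots,V_N)\in\R^n$, where $n=pN$. Marginals of subgaussian vectors are subgaussian, so the nonnegative sequence $S_\gamma(V^N)$ is subadditive. Hence
\begin{equation}\label{e:s}
s_\gamma(\mathbf V)\Let\lim_{N\to\infty}\frac{S_\gamma(V^N)}N=\inf_{N\ge1}\frac{S_\gamma(V^N)}N
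\end{equation}
exists. If the $V_j$ are independent, product couplings show that $s_\gamma(\mathbf V)=S_\gamma(V_1)$.

\begin{theorem}\label{t:main}
Fix $p\ge1$, and let $K=K_N$ satisfy
\begin{equation}\label{e:regime}
K/n\to\infty\quad\text{and}\quad(\log K)/n\to0\qquad\text{as }N\to\infty.
\end{equation}
\begin{itemize}[label=$\circ$, leftmargin=*]
\item For every source $\mathbf V$ and every $\gamma\ge0$,
\[
\lim_{N\to\infty}\frac1N\inf_D\EE c_{D,\gamma}(V^N)=s_\gamma(\mathbf V).
\]
In particular,
\[
J(V^N,K)=\frac{\bigl(s_0(\mathbf V)+o(1)\bigr)N}{\sqrt{2\log(K/n)}}.
\]
\item Almost every sequence $(D_N)$ of dictionaries drawn by Algorithm \ref{a:universal} satisfies
\[
\lim_{N\to\infty}\frac1N\EE c_{D_N,\gamma}(V^N)=s_\gamma(\mathbf V)
\]
simultaneously for all sources $\mathbf V$ and all $\gamma\ge0$. The expectation is over $V^N$ only.
\end{itemize}
\end{theorem}

\subsection{Step II: a single vector with a given second moment}

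Let $V\in\R^n$, and let $\sigma_1\ge\cdots\ge\sigma_n\ge0$ be the eigenvalues of $\Sigma^{1/2}$, where $\Sigma=\EE[VV^\top]$. We put no restriction on their decay. The part of $\tr\Sigma^{1/2}$ is now played by
\[
\Phi\Let\sum_{j=1}^n\sigma_jw_j,\qquad w_j\Let\frac1{\sqrt{2\log(K/j)}}.
\]

\begin{theorem}\label{t:single}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ such that the following hold whenever $K\ge C_\eps n$.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item For every $V$ we have $J(V,K)\le(1+\eps)\Phi+C_\eps\sqrt{\tr\Sigma}$. The bound is met by a dictionary that depends only on $\Sigma$, $K$ and $\eps$.
\item If $V$ is centered and Gaussian, then $J(V,K)\ge(1-\eps)\Phi$.
\end{itemize}
Moreover, there are absolute constants $c,C>0$ such that for every centered log-concave $V$ and every $K\ge Cn$,
\[
c\bigl(\Phi+\sqrt{\tr\Sigma}\bigr)\le J(V,K)\le C\bigl(\Phi+\sqrt{\tr\Sigma}\bigr).
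\]
\end{theorem}

\subsection{Discussion and a numerical example}

\begin{remark}
The quantity $\tr\Sigma^{1/2}$ in the square-root law is the maximum of $\EE\ip{V}{Y}$ subject to $\EE[YY^\top]\preceq I$. To pass from the $\ell_2$-cost to the $\ell_1$-cost, one therefore replaces a constraint on the second moments of $Y$ by a constraint on its exponential moments.
\end{remark}

\begin{remark}
Universality fails for the $\ell_2$-cost. Take two standard Gaussian white sources supported on the two axes of $\R^2$, and let $Q_1,Q_2$ be the corresponding coordinate projections of $\R^{2N}$. A spanning dictionary has mean square costs $\tr(Q_i(DD^\top)^{-1})\ge N^2/\tr(Q_iDD^\top)$. The denominators add up to $K$, so one source pays at least twice its optimum $N^2/K$.

On the other hand, the two costs do not compete. Take $\lfloor K/\log L\rfloor$ atoms from Algorithm \ref{a:universal} and the others from the construction of \cite{SC16}. The resulting dictionary is asymptotically optimal in both senses.
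\end{remark}

\begin{remark}
Let $T(V)$ be the maximum of $\EE\ip{V}{G}$ over couplings of $V$ with a standard Gaussian vector $G$. Every subgaussian vector is dominated in the convex order by $CG$, with $C$ absolute. This form of Talagrand's comparison theorem is proved by van Handel \cite{vH25}, building on work of J.~Liu. By Strassen's martingale coupling theorem it gives $T(V)\le S_0(V)\le CT(V)$. Up to an absolute factor, the optimal $\ell_1$-cost is thus determined by optimal transport to white noise. We do not use this below.
\end{remark}

\begin{remark}
For a centered Gaussian $V$, work in an eigenbasis of $\Sigma$. The constraints $\EE Y_j^2\le1$ give
\[
S_\gamma(V)\le\sum_j\max_{0\le a\le1}\bigl(\sigma_ja-\gamma a^2/2\bigr),
\]
and rescaling the coordinates of $V$ gives equality. By Szeg\H{o}'s theorem, a centered scalar Gaussian source with bounded spectral density $f$ has $s_0=\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{f}$.
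\end{remark}

\begin{example}
Return to the source of the Introduction. If $y(V_1)$ is subgaussian, so is $(y(V_1)-y(-V_1))/2$, and it has the same correlation with $V_1$. We may therefore take $Y$ proportional to $V_1$, which gives
\[
s_0=\frac{\beta}{\varsigma},\qquad \varsigma^2\Let\sup_{\lambda\ne0}\frac{2\log(1-\beta+\beta\cosh\lambda)}{\lambda^2}.
\]
Comparing power series, we find $\varsigma^2=\beta$ for $\beta\ge1/3$ and $\varsigma^2>\beta$ for $\beta<1/3$. The constant $\sqrt\beta$ given by random directions is thus optimal exactly when $\beta\ge1/3$. For $\beta=0.01$ the supremum is attained near $\lambda=10.5$, and $s_0\approx0.033$, against $\sqrt\beta=0.1$.
\end{example}

\subsection{The most and the least expensive sources}

The next result says when the square-root law remains exact for the $\ell_1$-cost, and when the leading term in Theorem \ref{t:main} vanishes. A source has \emph{zero entropy} if $H(\varphi(V_1),\ldots,\varphi(V_N))=o(N)$ for every Borel map $\varphi$ with finitely many values.

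\begin{proposition}\label{p:extremes}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*]
\item If $\Sigma=\EE[VV^\top]$ is positive definite, then $S_0(V)\le\tr\Sigma^{1/2}$, with equality if and only if $\Sigma^{-1/2}V$ is subgaussian.
\item A source satisfies $s_0(\mathbf V)=0$ if and only if it has zero entropy.
\end{enumerate}
\end{proposition}

\section{Polars of dictionaries and subgaussian vectors}\label{s:tools}

By \eqref{e:dual}, a good dictionary is one with a small polar. Roughly speaking, we show that for every $D$ the set $tD^\circ$ nearly contains the typical values of every subgaussian vector, and that for one particular $D$ it contains only vectors with subgaussian block statistics. We start with the second statement.

\subsection{Dictionaries with small polars}

We use the $\eps$-net theorem \cite{HW87,BEHW89} for half-spaces, whose Vapnik--Chervonenkis dimension is $n+1$. Nasz\'odi \cite{Nas19} applied it in a similar way to approximate convex bodies by polytopes.

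\begin{lemma}[$\eps$-net theorem]\label{l:net}
There is an absolute constant $C_0$ with the following property. Let $K\ge3n$ points be drawn independently from a probability measure $\nu$ on $\R^n$. With probability at least $1-e^{-n}$, every open half-space of $\nu$-measure greater than $C_0(\log L)/L$ contains one of the points.
\end{lemma}

The next lemma is a standard fact about random directions.

\begin{lemma}\label{l:sphere}
For every $\eps\in(0,1]$ there is $A\ge3$ such that:
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*]
\item If $\theta$ is uniform on the unit sphere of $\R^m$, $u>0$ and $A\le u^2\le m/A$, then $\PP(\theta_1>u/\sqrt m)\ge e^{-(1+\eps)u^2/2}$.
\item If $K'\ge Am$ and $\log(K'/m)\le m/A$, then every nonzero Euclidean space of dimension at most $m$ has a dictionary $D$ of $K'$ atoms with
\[
\norm{v}_D\le(1+\eps)\norm{v}\sqrt{\frac{m}{2\log(K'/m)}}\qquad\text{for all }v.
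\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\theta=g/\norm g$ with $g$ standard Gaussian. If $u^2/m$ is small enough, the conditions $g_1>(1+\eps/3)u$ and $\sum_{i\ge2}g_i^2\le m$ imply $\theta_1>u/\sqrt m$. They hold together with probability at least $\frac12\PP(g_1>(1+\eps/3)u)$. Since $(1+\eps/3)^2<1+\eps$, this exceeds the stated bound for large $u$.

(b) Put $L'=K'/m$ and $u=\sqrt{2\log L'}/(1+\eps)$. After enlarging $A$, part (a) shows that every cap $\{\theta:\ip{\theta}{y}>u/\sqrt m\}$ with $\norm y=1$ has measure at least $(L')^{-1/(1+\eps)}>C_0(\log L')/L'$. By Lemma \ref{l:net}, some dictionary of $K'$ atoms meets all these caps. Its polar lies in the ball of radius $\sqrt m/u$, which proves the claim in dimension $m$. For a subspace, project the atoms onto it and normalize them, replacing zero projections by arbitrary unit vectors. This does not increase the cost of any vector of the subspace.
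\end{proof}

The universal dictionary mixes random directions with trains of identical pulses. Its construction uses only $p$, $N$ and $K$.

\begin{algorithm}[h]
\caption{A universal $\ell_1$-optimal dictionary.}\label{a:universal}
\KwIn{Integers $p,N,K$; put $n=pN$.}
\KwOut{$K$ atoms, each drawn independently as follows.}
\nl With probability $1/2$, return a uniformly random unit vector of $\R^n$. Otherwise continue.

\nl Draw $b\in\{1,\ldots,N\}$ with probability proportional to $b^{-2}$. Put $B=\lfloor N/b\rfloor$, and cut the first $pbB$ coordinates into $B$ consecutive blocks of length $pb$.

\nl Draw $k\in\{1,\ldots,B\}$ with probability proportional to $k^{-2}$, and choose $k$ distinct blocks uniformly at random.

\nl Draw $\theta$ uniformly from the unit sphere of $\R^{pb}$.

\nl Return the vector that equals $\theta/\sqrt k$ on each chosen block and $0$ elsewhere.
\end{algorithm}

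Let $\nu_N$ be the law of one atom. For a given $b$ we write $y_{[1]},\ldots,y_{[B]}\in\R^{pb}$ for the blocks of $y\in\R^n$.

\begin{proposition}\label{p:polar}
Assume \eqref{e:regime}, and suppose that for all large $N$ the dictionary $D_N$ satisfies the conclusion of Lemma \ref{l:net} for $\nu_N$. Then:
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*]
\item For all large $N$, every $y\in tD_N^\circ$ satisfies $\norm y\le2\sqrt n$.
\item For all fixed $b\ge1$, $\lambda\in\R^{pb}$ and $R>0$,
\[
\limsup_{N\to\infty}\ \sup_{y\in tD_N^\circ}\ \frac1B\sum_{i:\,\norm{y_{[i]}}\le R}e^{\ip{\lambda}{y_{[i]}}}\le e^{\norm\lambda^2/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $y\in tD_N^\circ$, the half-space $\{d:\ip dy>t\}$ contains no atom. Therefore
\begin{equation}\label{e:empty}
\nu_N\{d:\ip dy>t\}\le C_0(\log L)/L=L^{-1+o(1)}.
\end{equation}
Note that $t\to\infty$ and $t^2=o(n)$ by \eqref{e:regime}.

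(a) If $\norm y>2\sqrt n$, then Lemma \ref{l:sphere}(a), with $\eps=1$ and $u=t/2$, shows that the left side of \eqref{e:empty} is at least $\frac12L^{-1/2}$. This is impossible for large $N$.

(b) We may assume $\lambda\ne0$. Suppose that for some $\delta>0$ and infinitely many $N$ there is $y\in tD_N^\circ$ with
\[
Z\Let\frac1B\sum_{i\in\mathcal A}e^{\ip{\lambda}{y_{[i]}}}\ge e^{\norm\lambda^2/2+\delta},
\qquad\mathcal A\Let\{i:\norm{y_{[i]}}\le R\}.
\]
We contradict \eqref{e:empty} by Cram\'er's change of measure. Define a probability vector on $\mathcal A$ by $q_i\Let e^{\ip{\lambda}{y_{[i]}}}/(BZ)$, and put
\[
\theta_0\Let\frac{\lambda}{\norm\lambda},\qquad a\Let\sum_iq_i\ip{\theta_0}{y_{[i]}},\qquad
\kappa\Let\sum_iq_i\log(Bq_i)=\norm\lambda a-\log Z .
\]
The number $\kappa$ is a relative entropy, so it is nonnegative. Consequently
\begin{equation}\label{e:kappa}
\norm\lambda/2\le a\le R,\qquad 0\le\kappa\le\norm\lambda a-\norm\lambda^2/2-\delta\le a^2/2-\delta .
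\end{equation}
Set
\[
\eps\Let\min\Bigl\{\frac{\norm\lambda}{12},\frac{\delta}{6R+2\norm\lambda}\Bigr\},\qquad
k\Let\Bigl\lceil\frac{t^2}{(a-3\eps)^2}\Bigr\rceil .
\]
Since $\norm\lambda/4\le a-3\eps\le R$, the integer $k$ is of order $\log L$. In particular $k\to\infty$ and $k=o(B)$.

Let $\mathcal T$ be the set of tuples $(i_1,\ldots,i_k)$ of distinct elements of $\mathcal A$ such that
\[
\Bigl|\frac1k\sum_{j=1}^k\ip{\theta_0}{y_{[i_j]}}-a\Bigr|\le\eps .
\]
Draw $k$ indices independently from $q$. As $q_i\le e^{\norm\lambda R}/B$, they are distinct with probability at least $(1-ke^{\norm\lambda R}/B)^k=e^{-o(k)}$. By Hoeffding's inequality they violate the last display with probability at most $2e^{-k\eps^2/(2R^2)}$. So $\mathcal T$ has probability at least $e^{-o(k)}$. Each tuple in $\mathcal T$ has probability at most
\[
(BZ)^{-k}e^{k\norm\lambda(a+\eps)}=B^{-k}e^{k(\kappa+\norm\lambda\eps)}.
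\]
Hence a uniformly random tuple of $k$ distinct blocks lies in $\mathcal T$ with probability at least
\[
|\mathcal T|/B^k\ge e^{-k(\kappa+\norm\lambda\eps)-o(k)}.
\]

With probability at least a constant times $k^{-2}$, Algorithm \ref{a:universal} passes its first step, selects our $b$ and $k$, and draws $\theta$ with $\norm{\theta-\theta_0}\le\eps/R$. If the chosen blocks also form a tuple of $\mathcal T$, the resulting atom satisfies $\ip dy\ge\sqrt k\,(a-2\eps)>t$.

By \eqref{e:kappa} and the choice of $\eps$,
\[
2(\kappa+\norm\lambda\eps)\le a^2-2\delta+2\norm\lambda\eps\le(a-3\eps)^2-\delta .
\]
Since $t^2=2\log L$, this gives $k(\kappa+\norm\lambda\eps)\le(1-\delta/R^2+o(1))\log L$. The left side of \eqref{e:empty} is therefore at least $L^{-1+\delta/R^2-o(1)}$, a contradiction.
\end{proof}

\subsection{The polar of an arbitrary dictionary}

The following lemma rests on Maurey's empirical method \cite{Pis81}. Let $\mathcal Z_m$ be the set of averages of $m$ vectors, not necessarily distinct, from $\{\pm d_1,\ldots,\pm d_K\}$. For $1\le m\le K$,
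\begin{equation}\label{e:count}
|\mathcal Z_m|\le\binom{2K+m-1}{m}\le\Bigl(\frac{3eK}m\Bigr)^m .
\end{equation}

\begin{lemma}\label{l:maurey}
Let $D$ be any dictionary, let $1\le m\le K$, and put $t_m\Let\sqrt{2\log(3e^2K/m)}$.
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*]
\item If $\norm u_D\le1$, there is a random $z\in\mathcal Z_m$ with $\EE z=u$ and $\EE\norm{z-u}^2\le1/m$.
\item If $Y$ is subgaussian, then with probability at least $1-e^{-m}$,
\[
\ip uY\le t_m\bigl(\norm u_D+\sqrt m\,\norm u\bigr)\qquad\text{for all }u\in\R^n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $u$ is the mean of a random signed atom. Let $z$ be the average of $m$ independent copies of it.

For (b), the subgaussian tail bound and \eqref{e:count} show that, outside an event of probability $e^{-m}$, we have $\ip zY\le t_m\sqrt m\,\norm z$ for all $z\in\mathcal Z_m$. Fix such a value of $Y$. By homogeneity it suffices to treat $\norm u_D=1$. Average the inequality over the vector $z$ of part (a), and use $\EE\norm z\le\norm u+1/\sqrt m$.
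\end{proof}

For Theorem \ref{t:single} we need an estimate that works on all scales of the spectrum at once. For $0\le\ell\le\log_2n$, let $I_\ell\Let\{j\le n:2^\ell\le j<2^{\ell+1}\}$, and let $P_\ell$ be the projection onto these coordinates.

\begin{lemma}\label{l:walk}
Let $D$ be a dictionary with $K\ge n$ atoms, let $\delta\in(0,1)$, and put
\[
a_\ell\Let\Bigl(2\log\frac{2K}{\delta^22^\ell}\Bigr)^{-1/2}.
\]
There are a standard Gaussian vector $G$ and a random vector $Y\in D^\circ$ such that
\[
\EE\norm{P_\ell(Y-a_\ell G)}^2\le\delta^2a_\ell^2\,2^\ell\qquad\text{for every }\ell.
\]
\end{lemma}

\begin{proof}
We run a continuous version of the random walk of Lovett and Meka \cite{LM15} in one block after another. Let $W$ be a standard Brownian motion in $\R^n$, and start from $Y_0=0$. Call $i$ \emph{tight} at time $\tau$ if $|\ip{d_i}{Y_\tau}|=1$. For $\tau\in[\ell,\ell+1)$ let
\[
\mathrm dY_\tau=a_\ell\,\Pi_\tau\,\mathrm dW_\tau,
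\]
where $\Pi_\tau$ is the orthogonal projection onto the vectors in the range of $P_\ell$ that are orthogonal to all tight atoms. A tight index stays tight. Thus $\Pi_\tau$ changes at only finitely many stopping times, the process is well defined, and it stays in $D^\circ$. Let $Y$ be its final value, and let $G\Let\sum_\ell P_\ell(W_{\ell+1}-W_\ell)$.

The numbers $a_\ell$ increase with $\ell$. So at time $\ell+1$ the martingale $\ip{d_i}{Y_\tau}$ has quadratic variation at most $\sum_{\ell'\le\ell}a_{\ell'}^2\norm{P_{\ell'}d_i}^2\le a_\ell^2$. By the exponential martingale inequality, $i$ is tight by that time with probability at most $2e^{-1/(2a_\ell^2)}=\delta^22^\ell/K$. For $\tau\in[\ell,\ell+1)$, the rank of the projection $P_\ell-\Pi_\tau$ is at most the number of tight indices. It\^o's isometry now gives
\[
\EE\norm{P_\ell(Y-a_\ell G)}^2=a_\ell^2\int_\ell^{\ell+1}\EE\tr(P_\ell-\Pi_\tau)\,\mathrm d\tau\le\delta^2a_\ell^2\,2^\ell.\qedhere
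\]
\end{proof}

\section{Proofs of Theorem \ref{t:main}, Theorem \ref{t:single}, and Proposition \ref{p:extremes}}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
It suffices to prove a lower bound for all dictionaries and a matching upper bound for $D_N$.

\textsf{The lower bound.} Let $V\in\R^n$ be any random vector with finite second moment, $Y$ a subgaussian vector coupled with it, $D$ a dictionary of finite expected cost, and $1\le m\le n$. Then $t_m\ge t$.

If $\gamma>0$, let $u=D\alpha$, where $\alpha$ attains $c_{D,\gamma}(V)$ in \eqref{e:primal}. Comparison with $\alpha=0$ gives $\norm{V-u}\le\norm V$, so $\norm u\le2\norm V$. Moreover
\[
\ip VY-\frac\gamma2\norm Y^2\le\ip uY+\frac1{2\gamma}\norm{V-u}^2 .
\]
If $\gamma=0$, let $u=V$. In both cases, on the event of Lemma \ref{l:maurey}(b),
\[
\ip VY-\frac\gamma2\norm Y^2\le\frac{t_m}t\,c_{D,\gamma}(V)+2t_m\sqrt m\,\norm V .
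\]
Off this event, the left side is at most $\norm V\norm Y$. The tail bound gives $\EE Y_j^4\le16$ for each coordinate, and hence $\EE\norm Y^4\le16n^2$. Taking expectations, using H\"older's inequality, and maximizing over $Y$, we obtain
\begin{equation}\label{e:converse}
S_\gamma(V)\le\frac{t_m}t\,\EE c_{D,\gamma}(V)+2\bigl(t_m\sqrt m+\sqrt n\,e^{-m/4}\bigr)\bigl(\EE\norm V^2\bigr)^{1/2}.
\end{equation}

Now take $V=V^N$ and
\[
\omega\Let\min\bigl\{\log L,\sqrt{n/\log L}\bigr\},\qquad m\Let\Bigl\lceil\frac n{\omega\log L}\Bigr\rceil .
\]
By \eqref{e:regime}, $\omega\to\infty$ and $m\to\infty$. For large $N$ we have $1\le n/m\le(\log L)^2$, so $t_m/t\to1$ and $mt_m^2=(2+o(1))n/\omega=o(n)$. Since $\EE\norm{V^N}^2=N\EE\norm{V_1}^2$, the last term of \eqref{e:converse} is $o(N)$, uniformly in $D$. Therefore
\[
\liminf_{N\to\infty}\frac1N\inf_D\EE c_{D,\gamma}(V^N)\ge s_\gamma(\mathbf V).
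\]

\textsf{The upper bound.} By Lemma \ref{l:net} and the Borel--Cantelli lemma, almost every sequence $(D_N)$ satisfies the hypothesis of Proposition \ref{p:polar}. Fix such a sequence. Only then fix a source, a number $\gamma\ge0$, and a block length $b$.

For large $N$ the polytope $tD_N^\circ$ is bounded. Let $Y^{(N)}$ be a measurable maximizer in \eqref{e:dual} for $v=V^N$. Let $I$ be uniform on $\{1,\ldots,B\}$ and independent of the source, and put
\[
\xi_N\Let V^N_{[I]},\qquad\eta_N\Let Y^{(N)}_{[I]} .
\]
Fewer than $b$ samples lie outside the blocks. Since $\norm{Y^{(N)}}\le2\sqrt n$, they contribute at most $O(\sqrt N)$ to the expected cost. Thus
\begin{equation}\label{e:blocks}
\frac1N\EE c_{D_N,\gamma}(V^N)\le\frac BN\,\EE\Bigl[\ip{\xi_N}{\eta_N}-\frac\gamma2\norm{\eta_N}^2\Bigr]+O(N^{-1/2}).
\end{equation}

By stationarity, $\xi_N$ has the law of $V^b$. Also $\EE\norm{\eta_N}^2\le4n/B$ is bounded, so the pairs $(\xi_N,\eta_N)$ are tight. Pass to a subsequence along which the left side of \eqref{e:blocks} tends to its upper limit and $(\xi_N,\eta_N)$ converges in law to a pair $(\xi,\eta)$.

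The function $y\mapsto e^{\ip\lambda y}\mathbf 1_{\{\norm y<R\}}$ is nonnegative and lower semicontinuous. Proposition \ref{p:polar}(b) therefore gives
\[
\EE\bigl[e^{\ip\lambda\eta}\mathbf 1_{\{\norm\eta<R\}}\bigr]\le e^{\norm\lambda^2/2}
\]
for all $\lambda$ and $R$. Letting $R\to\infty$, we see that $\eta$ is subgaussian.

The products $\norm{\xi_N}\norm{\eta_N}$ are uniformly integrable by the Cauchy--Schwarz inequality, because $\xi_N$ has a fixed square-integrable law and $\eta_N$ is bounded in $L^2$. Hence $\EE\ip{\xi_N}{\eta_N}\to\EE\ip\xi\eta$. Fatou's lemma gives $\liminf\EE\norm{\eta_N}^2\ge\EE\norm\eta^2$. As $B/N\to1/b$, we conclude from \eqref{e:blocks} that
\[
\limsup_{N\to\infty}\frac1N\EE c_{D_N,\gamma}(V^N)\le\frac1b\,\EE\Bigl[\ip\xi\eta-\frac\gamma2\norm\eta^2\Bigr]\le\frac{S_\gamma(V^b)}b .
\]
By \eqref{e:s}, the infimum of the right side over $b$ is $s_\gamma(\mathbf V)$.
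\end{proof}

\subsection{Proof of Theorem \ref{t:single}}

\begin{proof}
We work in an eigenbasis of $\Sigma$. In this proof $V_j$ denotes the $j$th coordinate of $V$, so that $\EE V_j^2=\sigma_j^2$.

\textsf{The upper bound.} Let $\eps\le1/2$, let $A$ be given by Lemma \ref{l:sphere}, and let $K/n$ be large in terms of $\eps$. Define
\[
j_0\Let\lceil A\eps^{-2}\log(2K)\rceil,\qquad m_\ell\Let\lceil\eps j_\ell\rceil,\qquad j_{\ell+1}\Let j_\ell+m_\ell .
\]
Then $m_\ell\ge\max\{1/\eps,A\log(2K)\}$, and for $\ell\ge1$,
\[
m_\ell\le\eps j_{\ell-1}+\eps m_{\ell-1}+1\le(1+2\eps)m_{\ell-1}.
\]
We split the coordinates into groups and represent each group in its own dictionary, supplied by Lemma \ref{l:sphere}(b).

For the coordinates $j\le j_1$ we take $m=j_1$ and $K'=\lfloor K/2\rfloor$. Since $j_1=O_\eps(\log K)$, the lemma applies, and the expected cost is $O_\eps(\sqrt{\tr\Sigma})$.

For each $\ell\ge1$ with $j_\ell<n$, we treat the coordinates $j_\ell<j\le j_{\ell+1}$ with $m=m_\ell$ and
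\[
K'=K_\ell\Let\bigl\lceil m_\ell(K/j_{\ell-1})^{1-\eps}\bigr\rceil .
\]
The lemma applies because $A\le K_\ell/m_\ell\le2K$. The expected Euclidean norm of this group of coordinates is at most $\sqrt{m_\ell}\,\sigma_{j_\ell}$. Its expected cost is therefore at most
\[
\frac{1+\eps}{\sqrt{1-\eps}}\,m_\ell\,\sigma_{j_\ell}w_{j_{\ell-1}}
\le\frac{(1+\eps)(1+2\eps)}{\sqrt{1-\eps}}\sum_{j_{\ell-1}<j\le j_\ell}\sigma_jw_j,
\]
since $\sigma_j$ decreases and $w_j$ increases with $j$. These costs add up to at most $(1+O(\eps))\Phi$.

It remains to count the atoms. We have $K_\ell\le6K(j_{\ell-1}/K)^\eps$, and the numbers $j_{\ell-1}<n$ grow geometrically. So $\sum_\ell K_\ell=O_\eps(K(n/K)^\eps)$, which is at most $K/2$. Add arbitrary atoms to reach $K$, and rescale $\eps$.

\textsf{A general lower bound.} Suppose that $V$ is coupled with a standard Gaussian vector $G$ in such a way that $\EE V_jG_j=\sigma_j\rho_j$ with all $\rho_j\ge0$. Fix $D$ and $\delta\in(0,1)$, and glue this coupling along $G$ to the one in Lemma \ref{l:walk}. Since $Y\in D^\circ$ and $\EE\norm{P_\ell V}^2\le2^\ell\sigma_{2^\ell}^2$, the Cauchy--Schwarz inequality gives
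\[
\EE\norm V_D\ge\EE\ip VY\ge\sum_\ell a_\ell\sum_{j\in I_\ell}\sigma_j\rho_j-\delta\sum_\ell a_\ell\,2^\ell\sigma_{2^\ell}.
\]
We have $a_0\le w_1$, and $a_\ell\le w_j$ for $j\in I_{\ell-1}$. The last sum is thus at most $3\Phi$. For $j\in I_\ell$ we have $a_\ell\ge(2\log(4K/(\delta^2j)))^{-1/2}$, which is at least $(1-\delta)w_j$ once $K/n$ is large in terms of $\delta$. In that case
\begin{equation}\label{e:general}
J(V,K)\ge(1-\delta)\sum_j\sigma_jw_j\rho_j-3\delta\Phi .
\end{equation}
For a centered Gaussian $V$ we take $V_j=\sigma_jG_j$, $\rho_j=1$ and $\delta=\eps/4$. This proves the second assertion.

\textsf{Log-concave vectors.} Let $r$ be the rank of $\Sigma$, and put $X_j\Let V_j/\sigma_j$ for $j\le r$. For each $m\le r$, the vector $(X_1,\ldots,X_m)$ is log-concave and centered, with identity covariance. The slicing theorem of Klartag and Lehec \cite{KL25} states that the density of such a vector is bounded by $C_1^m$, with $C_1$ absolute. As in \cite{BM11}, it follows that
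\begin{equation}\label{e:slicing}
h(X_1,\ldots,X_m)\ge-m\log C_1 .
\end{equation}

We use Knothe's coupling \cite{Kno57}. Given $X_1,\ldots,X_{j-1}$, let $X_j=T_j(G_j)$, where $T_j$ is the increasing map that sends the standard Gaussian law to the conditional law of $X_j$. This law has a log-concave density, so $T_j$ is continuously differentiable with positive derivative. Gaussian integration by parts, Jensen's inequality and a change of variables give
\[
\rho_j\Let\EE X_jG_j=\EE T_j'(G_j)\ge\exp\bigl(\EE\log T_j'(G_j)\bigr)=\frac{e^{h(X_j\mid X_1,\ldots,X_{j-1})}}{\sqrt{2\pi e}} .
\]
Also $\rho_j\le1$. Put $\rho_j=0$ for $j>r$. By the arithmetic-geometric mean inequality, the chain rule for entropy and \eqref{e:slicing}, there is an absolute $c_0\in(0,1]$ such that $\sum_{j\le m}\rho_j\ge c_0m$ for all $m\le r$.

The indices $c_0m/2<j\le m$ contribute at least $c_0m/2$ to this sum. They satisfy $\sigma_j\ge\sigma_m$, and also $w_j\ge w_m/2$ if $K/n\ge2/c_0$. Hence
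\[
\frac1m\sum_{c_0m/2<j\le m}\sigma_jw_j\rho_j\ge\frac{c_0}4\,\sigma_mw_m .
\]
Sum over $m\le r$. A given $j$ occurs only for $j\le m<2j/c_0$, so its total weight is at most $2/c_0$. We obtain $\sum_j\sigma_jw_j\rho_j\ge c_0^2\Phi/8$. With $\delta=c_0^2/100$, inequality \eqref{e:general} yields $J(V,K)\ge c_0^2\Phi/20$.

Finally, $\norm v_D\ge\norm v$ for every dictionary. By the equivalence of moments of log-concave vectors \cite{Bor74}, $\EE\norm V$ is at least an absolute constant times $\sqrt{\tr\Sigma}$. The two lower bounds and the first assertion give the last one.
\end{proof}

\subsection{Proof of Proposition \ref{p:extremes}}

\begin{proof}
(i) If $Y$ is subgaussian, then $\EE[YY^\top]\preceq I$, and so
\[
\EE\norm{\Sigma^{1/4}(Y-\Sigma^{-1/2}V)}^2\le2\bigl(\tr\Sigma^{1/2}-\EE\ip VY\bigr).
\]
This proves the inequality. In the case of equality, a maximizing sequence converges in $L^2$ to $\Sigma^{-1/2}V$, which is then subgaussian by Fatou's lemma. For the converse take $Y=\Sigma^{-1/2}V$.

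(ii) Suppose that the source has zero entropy. Given $\eps>0$, choose $\varphi:\R^p\to\R^p$ with finitely many values and $\EE\norm{V_1-\varphi(V_1)}^2\le\eps^2$. Put $U\Let(\varphi(V_j))_{j\le N}$, and let $Y$ be subgaussian. For $u>0$, the function $\exp(u\ip UY-u^2\norm U^2/2)$ has mean at most $1$ under the product of the laws of $U$ and $Y$. The relative entropy of their joint law with respect to this product is at most $H(U)$. The variational formula for relative entropy gives
\[
u\EE\ip UY-\frac{u^2}2\EE\norm U^2\le H(U).
\]
Optimizing over $u$, we get $\EE\ip UY\le(2H(U)\EE\norm U^2)^{1/2}=o(N)$. Also $\EE\ip{V^N-U}{Y}\le\eps\sqrt{Nn}$. Hence $s_0(\mathbf V)\le\eps\sqrt p$ for every $\eps$.

Conversely, suppose that $s_0(\mathbf V)=0$. Fix $\eps>0$, and take $K=n^2$ and $m=\lceil\eps N/t^2\rceil$. By Theorem \ref{t:main}, $\norm{V^N}_{D_N}\le\eps N/t$ with probability tending to $1$. On this event, Lemma \ref{l:maurey}(a) provides a point $U\in(\eps N/t)\mathcal Z_m$ with $\norm{V^N-U}^2\le\eps N$. Off it, put $U=0$. The variables $\norm{V_j}^2$ are uniformly integrable. Together with \eqref{e:count}, this gives for large $N$
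\[
\EE\norm{V^N-U}^2\le2\eps N,\qquad H(U)\le\eps N .
\]
Write $U=(U_1,\ldots,U_N)$, and let $I$ be an independent uniform index in $\{1,\ldots,N\}$. For any Borel map $\varphi$ with finitely many values,
\[
\frac1NH\bigl(\varphi(V_1),\ldots,\varphi(V_N)\bigr)\le\eps+H\bigl(\varphi(V_I)\mid U_I\bigr).
\]
Given $\delta>0$, choose compact subsets of the level sets of $\varphi$ whose union contains $V_1$ with probability at least $1-\delta$. Their mutual distances exceed some $2r>0$, which does not depend on $\eps$. The compact set nearest to $U_I$ predicts $\varphi(V_I)$ with error probability at most $\delta+2\eps/r^2$. Apply Fano's inequality, let $\eps\to0$, and then let $\delta\to0$. This shows that the entropy rate is zero.
\end{proof}

\section{Conclusion and future directions}\label{s:conclusion}

At high redundancy, the $\ell_1$-optimal dictionary problem for a stationary source reduces to the convex problems \eqref{e:S}, and one dictionary is asymptotically optimal for all such sources. The square-root law survives as an upper bound. For independent samples it is exact precisely when the whitened sample is subgaussian, and its weighted form has the right order for every log-concave vector.

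We have not determined the exact constant when $K/n$ stays bounded, even for white noise. The upper bound in Theorem \ref{t:main} comes from a compactness argument, so it has no rate and is not claimed to be uniform over sources. A rate would measure how much a learned dictionary can gain over the universal one at a given size. Finally, the lower bound \eqref{e:converse} holds for every random vector, and it would be useful to know for which non-stationary models it is sharp.

\end{document}
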